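\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\lVM}{\ell^{\mathrm{VM}}}
\newcommand{\LVM}{\mathcal{L}^{\mathrm{VM}}}
\newcommand{\lP}{\ell^{\mathrm{PVM}}}
\newcommand{\LP}{\mathcal{L}^{\mathrm{PVM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Sharp and optimal convergence orders for velocity matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

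\begin{document}
\maketitle

\begin{abstract}
Velocity matching (VM), as studied by Farenga and Manzoni, fits the right-hand side of an ODE to the derivative of the piecewise-linear interpolant of sampled trajectories. Its loss is accurate to second order in the sampling step $h$, but the resulting guarantee for the learned field and its flow is only of first order. We determine the exact order of the minimizer. For fields in a ball of $W^{s,\infty}$, interpolation of degree $p\le s$ and state dimension $n\ge2$, the worst-case velocity and trajectory errors are both of order $h^\alpha$, where
\[
\alpha=\min\Big\{\frac{s+p}{2},\ (p+1)\Big(1-\frac1{2s+2}\Big)\Big\}.
\]
For linear interpolation the orders are $1,\frac32,\frac74,\frac95,\dots$, and they never reach $2$. We then replace the squared residual by the product of the residuals at two independent times of the same step. This objective is still convex in the field and needs no simulation. Its minimizers have trajectory error $O(h^{p+1})$. Under the original Lipschitz assumption, this improves the bound on the trajectory loss from $h^2$ to $h^4$. With $p=s$ and $N$ random initial conditions, the population trajectory risk is $O(h^{2s+2}+N^{-2s/n})$, which we prove to be minimax optimal.
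\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

A vector field can be learned from sampled trajectories without integrating the model. One interpolates the samples and regresses the field onto the derivative of the interpolant. Farenga and Manzoni \cite{FM} call the piecewise-linear version \emph{velocity matching} (VM). Their main result on it \cite[Theorem~4.4]{FM} compares the VM loss $\lVM$ with the ideal velocity loss $\ell_f$. If the true field $f$ and the candidate $g$ lie in a Lipschitz ball and $h$ is the sampling step, then
\begin{equation}\label{eq:FM}
|\lVM(g)-\ell_f(g)|\le Ch^2 .
\end{equation}
They deduce that a minimizer has velocity loss $O(h^2)$ on the training trajectories and that, under a confinement condition, the trajectory loss is at most $C(\lVM+h^2)$.

These losses are squared errors. The guarantee for the learned field and its flow is therefore $O(h)$, which is also the accuracy of a forward difference. Yet the same paper relates VM to a second-order integrator, and reports large gains over Euler-based training. This raises two questions: \emph{(i)} what is the actual order of the VM minimizer; and \emph{(ii)} what is the best order that the data allow, and does a simulation-free objective attain it?

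\subsection{Main contributions and organization}

We answer both questions for every smoothness $s$ and every interpolation degree $1\le p\le s$. The setting of \eqref{eq:FM} is $s=p=1$. Section~\ref{sec:setting} formulates the problem, and Table~\ref{tab} collects the orders.

\begin{itemize}
\item In Section~\ref{sec:vm} we strengthen \eqref{eq:FM} to an estimate that improves as $g$ approaches $f$ (Theorem~\ref{thm:order}). It gives the order $\alpha$ for the minimizer. A matching lower bound holds for every exact minimizer and every choice of training initial conditions (Theorem~\ref{thm:sharp}).
\item In Section~\ref{sec:pvm} we analyze \emph{paired} velocity matching (PVM), which uses two evaluations of the field per sample. Its flow converges with order $p+1$, uniformly in time (Theorem~\ref{thm:pvm}). For $p=s$ this is a full order more than can be guaranteed for the minimizers of fixed-step Runge--Kutta or multistep objectives (Proposition~\ref{prop:nodal}).
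\item In Section~\ref{sec:gen} we pass to unseen initial conditions. PVM with $p=s$ is minimax optimal for the trajectory and velocity risks simultaneously (Theorem~\ref{thm:minimax}).
\end{itemize}
Section~\ref{sec:concl} discusses the scope of the results. All proofs are in the appendices.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Method & Smoothness & Velocity & Trajectory\\
\midrule
VM with $p=1$, bound of \cite{FM} & $s\ge1$ & $1$ & $1$\\
\midrule
VM, exact worst case for $n\ge2$ & $s=p$ & $p$ & $p$\\
 & $s=p+1$ & $p+\frac12$ & $p+\frac12$\\
 & $s\ge p+2$ & $p+1-\frac{p+1}{2s+2}$ & $p+1-\frac{p+1}{2s+2}$\\
\midrule
PVM & $s\ge p$ & $\min\{s,p+1\}$ & $p+1$\\
Best possible & $s\ge1$ & $s$ & $s+1$\\
\bottomrule
\end{tabular}
\caption{\textbf{Orders of convergence.} Exponent of $h$ in the root-mean-square error.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Gradient matching and flow matching.}
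Regression onto the derivative of a fitted curve goes back at least to Varah \cite{Varah}. Hou, Huang and Perdikaris \cite{Hou} and Rathod, Li\`o and Zhang \cite{Rathod} use it with higher-order splines. The latter bound the velocity and trajectory errors by the square root of the training loss plus the error in the derivative of the interpolant. For our interpolants that argument gives order $p$, and $\alpha>p$ as soon as $s>p$. For parametric models with noisy data, Brunel \cite{Brunel} and Gugushvili and Klaassen \cite{GK} observed that boundary terms slow down such estimators unless the criterion is given zero weight at the endpoints. A boundary term of the same kind produces the second exponent in $\alpha$.

\paragraph{Integrated residuals and multistep methods.}
Fitting the integrated equation is also classical \cite{HJB,DK}. For $p=1$, the PVM loss is exactly the bias term in the bias--variance decomposition of \cite{FM}, which is identified there with the residual of the average vector field method \cite{QM}. Estimating a squared mean from two independent draws is the double sampling of Baird \cite{Baird}. Our contribution on PVM is the error analysis and the optimality of its minimizers. Error estimates for learning with linear multistep methods are proved in \cite{KD,DGYZ,ZWT}.

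\paragraph{Minimax rates.}
Sch\"otz \cite{Schotz} and Sch\"otz and Siebel \cite{SS} identify $h^{2s}$ as the discretization term in the squared error of a vector field estimated from noisy data. Closest to Section~\ref{sec:gen} is the work of Yi, Balakrishnan and Mena \cite{YBM}. For noise-free trajectories of gradient fields, they prove a minimax \emph{velocity} risk that reads $h^{2s}+N^{-2s/n}$ in our notation. We do not claim that rate as new. Through Gr\"onwall's lemma it yields a trajectory risk with the term $h^{2s}$, which we improve to the optimal $h^{2s+2}$. The fact that random points recover Sobolev functions without a logarithmic loss is due to Krieg and Sonnleitner \cite{KS}, and Lemma~\ref{lem:sampling} is a variant of it. Proposition~\ref{prop:nodal} and the minimax lower bounds use standard bump constructions \cite{Novak}.

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. For functions on $[0,T]$ we write $\ip uv=\frac1T\int_0^Tu\cdot v\,dt$ and $\|u\|^2=\ip uu$. As in \cite{FM}, the $W^{s,\infty}$ norm is the \emph{sum} of the $L^\infty$ norms of all partial derivatives of order at most $s$. Positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $n,s,p,M,T,\delta$ introduced below, and on the density bounds of Assumption~\ref{ass:cube} when it is in force. We write $a\asymp b$ for $cb\le a\le Cb$. All statements are for $h\le h_0$, where $h_0\in(0,1]$ is a constant of the same kind.

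\section{Velocity-based learning}\label{sec:setting}

\subsection{Problem formulation}

Fix integers $1\le p\le s$, numbers $M,T,\delta>0$, a compact set $\X_0\subset\R^n$ and a compact convex set $K\subset\R^n$. Let
\[
\F=\big\{g:[0,T]\times K\to\R^n:\ \|g\|_{W^{s,\infty}}\le M\big\}.
\]
The true flow solves $\dot x(t,z)=f(t,x(t,z))$ with $x(0,z)=z\in\X_0$. The next assumption holds throughout.

\begin{assumption}\label{ass:main}
The field $f$ is \emph{admissible}: it belongs to $\F$, and $K$ contains the closed ball of radius $\delta$ around $x(t,z)$ for all $t\in[0,T]$ and $z\in\X_0$.
\end{assumption}

For $s=1$ this covers the hypothesis of \eqref{eq:FM}. The flow of a candidate $g$ solves $\partial_t\hat x=g(t,\Pi_K\hat x)$ with $\hat x(0,z)=z$, where $\Pi_K$ is the projection onto $K$. The projection only ensures that the flow is always defined. It has no effect while $|\hat x-x|\le\delta$.

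The velocity error along a trajectory and its integral are
\[
u_g(t,z)=(g-f)(t,x(t,z)),\qquad U_g(t,z)=\int_0^tu_g(\tau,z)\,d\tau .
\]
The velocity and trajectory losses are
\[
\ell_f(g;z)=\|u_g(\cdot,z)\|^2,\qquad \ell_x(g;z)=\|\hat x(\cdot,z)-x(\cdot,z)\|^2 .
\]
For a probability measure $\rho$ on $\X_0$ we put $\LL_{f,\rho}[g]=\int\ell_f(g;z)\,\rho(dz)$, and we average all other losses in the same way. The training measure $\rho$ is arbitrary. The main example is the empirical measure $\rho_N$ of initial conditions $z^{(1)},\dots,z^{(N)}$.

\subsection{Two-sided stability estimate}

The stability estimates of \cite{FM} bound the trajectory error by a norm of $u_g$. We need the form of Gr\"onwall's argument that retains cancellations in time.

\begin{lemma}[Stability]\label{lem:stab}
For $g\in\F$, $z\in\X_0$ and $1\le q\le\infty$,
\[
(1+MT)^{-1}\|U_g\|_{L^q(0,T)}\le\|\hat x-x\|_{L^q(0,T)}\le e^{MT}\|U_g\|_{L^q(0,T)} .
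\]
In particular, $\ell_x(g;z)\le C\ell_f(g;z)$.
\end{lemma}

See Appendix~\ref{app:prelim} for the proof.

\section{Velocity matching}\label{sec:vm}

\subsection{Empirical objective}

Each trajectory is observed at the times $t_k=kh$, $0\le k\le N_t$, where $h=T/N_t$. On the cell $[t_k,t_{k+1}]$, let $\tilde x(\cdot,z)$ be the polynomial of degree at most $p$ that interpolates the observations at $t_j,\dots,t_{j+p}$, where $j=\min\{k,N_t-p\}$. The curve $\tilde x$ is continuous, and it lies in $K$ for $h\le h_0$. The residual and the VM loss are
\[
r_g(t,z)=g(t,\tilde x(t,z))-\partial_t\tilde x(t,z),\qquad \lVM(g;z)=\|r_g(\cdot,z)\|^2 .
\]
For $p=1$ this is the loss of \cite{FM}. Minimizers over $\F$ exist by the Arzel\`a--Ascoli theorem. An \emph{$\varepsilon$-minimizer} over a class $\HH$ is an element of $\HH$ whose objective is within $\varepsilon$ of the infimum over $\HH$.

\subsection{Order of convergence and consistency}

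Define
\begin{equation}\label{eq:alpha}
\gamma=(p+1)\Big(1-\frac1{2s+2}\Big),\qquad
\alpha=\min\Big\{\frac{s+p}2,\gamma\Big\}=
\begin{cases}p,&s=p,\\ p+\frac12,&s=p+1,\\ \gamma,&s\ge p+2.\end{cases}
\end{equation}
The quantity $\ell_0(z)=\|\partial_t(x-\tilde x)\|^2\le Ch^{2p}$ does not depend on $g$, so it has no effect on minimizers.

\begin{theorem}[Order of the VM loss]\label{thm:order}
For all $g\in\F$ and $z\in\X_0$,
\[
\big|\lVM(g;z)-\ell_0(z)-\ell_f(g;z)\big|\le C\min\Big\{h^{p+1},\ h^\alpha\sqrt{\ell_f(g;z)}+h^{2\alpha}\Big\}.
\]
\end{theorem}

For $p=1$, the first bound recovers \eqref{eq:FM}. The second governs minimizers. It applies to any subclass of $\F$, such as a norm-bounded class of neural networks or of autonomous fields.

\begin{corollary}[Order of the VM minimizer]\label{cor:vm}
Let $\hat f$ be an $\varepsilon$-minimizer of $\LVM_\rho$ over $\HH\subset\F$. Then
\[
c\,\LL_{x,\rho}[\hat f]\le\LL_{f,\rho}[\hat f]\le3\inf_{g\in\HH}\LL_{f,\rho}[g]+2\varepsilon+Ch^{2\alpha}.
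\]
\end{corollary}

Both results are proved in Appendix~\ref{app:order}. For the unmodified objective of \cite{FM}, the bound $h^2$ becomes $h^3$ when $s=2$, and $h^{4-2/(s+1)}$ when $s\ge3$.

\subsection{Sharpness}

For lower bounds we fix a concrete geometry.

\begin{assumption}\label{ass:cube}
We have $\X_0=[0,1]^n$, and $K$ contains the closed $2\delta$-neighborhood of $\X_0$. The law $\rho_0$ of the initial condition has a density on $\X_0$ that lies between two positive constants.
\end{assumption}

Every $f\in\F$ with $T\|f\|_\infty\le\delta$ is then admissible.

\begin{theorem}[Sharpness of the order]\label{thm:sharp}
Under Assumption~\ref{ass:cube}, the following hold for every $h\le h_0$.
\begin{enumerate}[(a)]
\item Let $n\ge2$. There are a smooth admissible $f$, and a measure $\rho_*$ that is uniform on $s+1$ points of $\X_0$, such that for every training measure $\rho$, every minimizer $\hat f$ of $\LVM_\rho$ over $\F$ satisfies
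\[
\LL_{x,\rho_0}[\hat f]\ge ch^{2\alpha}\qquad\text{and}\qquad\LL_{x,\rho_*}[\hat f]\ge ch^{2\alpha}.
\]
The same bounds hold for the velocity risks.
\item Let $s\ge p+2$. There is an admissible field $f=b\,t^pe_1/p!$, with $b$ independent of $h$, such that for every $\rho$, every minimizer $\hat f$ of $\LVM_\rho$ over $\F$ satisfies $\LL_{f,\rho}[\hat f]\ge ch^{2\alpha}$.
\end{enumerate}
\end{theorem}

Taking $\rho=\rho_*$ or $\rho=\rho_0$ shows that Corollary~\ref{cor:vm} is sharp, both for finitely many trajectories and in the population limit.

The proof, in Appendix~\ref{app:sharp}, explains the two exponents. A candidate can lower its loss by $h^{s+p}$ if it oscillates with the grid. It can lower it by $h^{2\gamma}$ if it forms a boundary layer of width $h^{(p+1)/(s+1)}$ at $t=0$. Either change uses part of the norm budget $M$. A minimizer obtains that budget by flattening a fine spatial feature of $f$, and the resulting error does not average out along the flow.

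The construction in (a) uses nearby trajectories. If the training trajectories are well separated, the minimizer of \cite{FM} does reproduce them to second order.

\begin{proposition}[Separated trajectories]\label{prop:sep}
Let $s=p=1$ and $\|f\|_{W^{1,\infty}}\le M-\kappa$ with $\kappa>0$. Suppose that $z^{(1)},\dots,z^{(N)}$ have pairwise distances at least $d\in(0,1]$. Then the flow of every minimizer of $\LVM_{\rho_N}$ over $\F$ satisfies
\[
\int\Big(\|\hat x(\cdot,z)-x(\cdot,z)\|_{L^1(0,T)}+|\hat x(T,z)-x(T,z)|\Big)\rho_N(dz)\le\frac{Ch^2}{\kappa d}.
\]
\end{proposition}

See Appendix~\ref{app:sep} for the proof. For $s=p=1$, the measure $\rho_*$ has $d\asymp h$, and the bound returns to first order.

\section{Paired velocity matching}\label{sec:pvm}

\subsection{Empirical objective}

The loss of order comes from the derivative of the interpolation error, which has mean zero on every cell. We remove it by drawing two independent offsets $\tau,\tau'$, uniformly in $[0,h]$:
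\begin{equation}\label{eq:pvm}
\lP(g;z)=\frac1{N_t}\sum_{k=0}^{N_t-1}\E_{\tau,\tau'}\big[r_g(t_k+\tau,z)\cdot r_g(t_k+\tau',z)\big]
=\frac1{N_t}\sum_{k=0}^{N_t-1}\big|\E_\tau\,r_g(t_k+\tau,z)\big|^2 .
\end{equation}
The first expression gives unbiased stochastic estimates from two evaluations of $g$, with no numerical integration of the model. The second shows that $\lP$ is a convex quadratic functional of $g$, and that $0\le\lP\le\lVM$.

\subsection{Loss control and order of convergence}

\begin{theorem}[Order of PVM]\label{thm:pvm}
For all $g\in\F$ and $z\in\X_0$,
\begin{align}
\lP(g;z)&\le2\ell_f(g;z)+Ch^{2p+2},\label{eq:p1}\\
\ell_f(g;z)&\le C\big(\lP(g;z)+h^{2\min\{s,p+1\}}\big),\label{eq:p2}\\
\sup_{t\in[0,T]}|\hat x(t,z)-x(t,z)|^2&\le C\big(\lP(g;z)+h^{2p+2}\big).\label{eq:p3}
\end{align}
Consequently, if $\hat f$ is an $\varepsilon$-minimizer of $\LP_\rho$ over $\HH\subset\F$, and $\varepsilon'=\varepsilon+\inf_{g\in\HH}\LL_{f,\rho}[g]$, then
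\[
\LL_{x,\rho}[\hat f]\le C\big(\varepsilon'+h^{2p+2}\big),\qquad
\LL_{f,\rho}[\hat f]\le C\big(\varepsilon'+h^{2\min\{s,p+1\}}\big).
\]
\end{theorem}

For $s=p=1$, the data, the interpolant and the class are those of \cite{FM}, and the trajectory loss of a minimizer over $\F$ is $O(h^4)$ in place of $O(h^2)$. No separation or slack is needed. Since $\lP\le\lVM$, inequality \eqref{eq:p3} also improves their loss control to $\ell_x\le C(\lVM+h^4)$.

For $p=s$ the random offsets cannot be replaced by a fixed quadrature rule.

\begin{proposition}[Fixed evaluation times]\label{prop:nodal}
Fix an integer $m\ge1$ and let $f=0$. Consider a nonnegative objective that vanishes at $g=0$ and depends on $g$ only through $g(t,\cdot)$ at $mN_t$ or fewer fixed times $t$. It has a minimizer $g\in\F$ with $\ell_x(g;z)\ge c\,(h/m)^{2s}$ for all $z$.
\end{proposition}

This covers teacher forcing, Runge--Kutta rollouts with step $h$, and linear multistep objectives of any order. Both results are proved in Appendix~\ref{app:pvm}.

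\section{Generalization and optimality}\label{sec:gen}

Let $z^{(1)},\dots,z^{(N)}$ now be independent with law $\rho_0$. An \emph{estimator} is a measurable rule that maps the observations $x(t_k,z^{(i)})$ to a Lipschitz field on $[0,T]\times K$. Minimizers below are arbitrary measurable selections, and suprema run over admissible $f$.

\begin{theorem}[Population risks]\label{thm:minimax}
Let Assumption~\ref{ass:cube} hold and let $N\ge1$.
\begin{enumerate}[(a)]
\item With the infimum taken over all estimators,
\[
\inf_{\hat f}\sup_f\E\,\LL_{x,\rho_0}[\hat f]\asymp h^{2s+2}+N^{-2s/n},\qquad
\inf_{\hat f}\sup_f\E\,\LL_{f,\rho_0}[\hat f]\asymp h^{2s}+N^{-2s/n}.
\]
For $p=s$, every minimizer of $\LP_{\rho_N}$ over $\F$ attains both rates.
\item If $n\ge2$, every minimizer $\hat f$ of $\LVM_{\rho_N}$ over $\F$ satisfies
\[
\sup_f\E\,\LL_{x,\rho_0}[\hat f]\asymp\sup_f\E\,\LL_{f,\rho_0}[\hat f]\asymp h^{2\alpha}+N^{-2s/n}.
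\]
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:gen} for the proof. Since $\alpha\le s$, VM misses the optimal trajectory order in $h$ by at least one, for every degree $p\le s$.

\section{Conclusions}\label{sec:concl}

A second-order loss need not have a second-order minimizer. The exact worst-case order of VM is \eqref{eq:alpha}, and it always lies strictly below the order $p+1$ of the interpolant. Pairing two random times restores that order for the flow and, with $p=s$, gives a minimax optimal method.

The results concern noise-free data on uniform grids, and do not address how a minimizer is computed. The upper bounds apply to autonomous fields, but the lower bounds in $h$ use time-dependent ones. Theorem~\ref{thm:sharp}(a) also uses $n\ge2$ and the sum convention for the norm, whereas part (b) uses neither. We leave open the exact order of VM over autonomous classes.

\appendix

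\section{Preliminary estimates and proofs of Section \ref{sec:setting}}\label{app:prelim}

We omit $z$ when it is fixed. Every $g\in\F$ is $M$-Lipschitz in space. By the chain rule, the time derivatives of $x$ of orders $1,\dots,s+1$ are bounded by $C$, and $\|u_g\|_{W^{s,\infty}(0,T)}\le C$.

Put $\eta=x-\tilde x$ and $\beta_g(t)=g(t,\tilde x(t))-g(t,x(t))$. The standard error bounds for Lagrange interpolation give
\begin{equation}\label{eq:split}
r_g=u_g+\dot\eta+\beta_g,\qquad\eta(t_k)=0,\qquad
\|\eta\|_\infty+h\|\dot\eta\|_\infty+\|\beta_g\|_\infty\le Ch^{p+1}.
\end{equation}

For $u\in W^{s,\infty}(0,T)$, $0<\lambda\le T$ and $0\le j\le s$, we also have
\begin{equation}\label{eq:LK}
\lambda^j\|u^{(j)}\|_\infty\le C\big(\|u\|_\infty+\lambda^s\|u^{(s)}\|_\infty\big),\qquad
\|u\|_\infty\le C\big(\lambda^{-1/2}\|u\|+\lambda^s\|u^{(s)}\|_\infty\big).
\end{equation}
To see this, subtract the Taylor polynomial of degree $s-1$ on an interval of length $\lambda$, rescale to unit length, and use the equivalence of norms on polynomials of degree less than $s$.

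\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $w=\hat x-x$. Then $w(t)-U_g(t)=\int_0^t[g(\tau,\Pi_K\hat x)-g(\tau,x)]\,d\tau$. Since $\Pi_K$ is $1$-Lipschitz and fixes $x(\tau)$,
\begin{equation}\label{eq:gron}
|w(t)-U_g(t)|\le M\int_0^t|w|\,d\tau .
\end{equation}
This gives the lower bound. Gr\"onwall's lemma gives $|w(t)|\le|U_g(t)|+M\int_0^te^{M(t-\tau)}|U_g(\tau)|\,d\tau$, and the upper bound follows from Young's convolution inequality. The last claim follows from $\|U_g\|\le T\|u_g\|$.
\end{proof}

\section{Proofs of Section \ref{sec:vm}}

Let $\omega$ be the continuous $1$-periodic function with
\[
\omega(\theta)=\frac{\theta(\theta-1)\cdots(\theta-p)}{(p+1)!},\qquad0\le\theta\le1 .
\]
It has constant sign on $(0,1)$, so its mean $\bar\omega$ is nonzero. The zeros $0$ and $1$ of the polynomial are simple and consecutive, so $\omega'$ jumps at the integers. We call the cell $[t_k,t_{k+1}]$ \emph{regular} if $k\le N_t-p$. All but $p-1$ cells are regular.

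\subsection{Proof of Theorem \ref{thm:order} and Corollary \ref{cor:vm}}\label{app:order}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $s>p$. Let $\eta$ be the interpolation error of a curve $y\in W^{p+2,\infty}(0,T)$, and put $a=y^{(p+1)}$. For every $u\in W^{s,\infty}(0,T)$ and $0<\nu\le1$,
\[
|\ip{\dot\eta}u|\le C\|a\|_{W^{1,\infty}}\Big(\nu^{-1/2}h^\gamma\|u\|+\big(\nu^sh^{2\gamma}+h^{s+p}\big)\|u^{(s)}\|_\infty\Big).
\]
\end{lemma}

\begin{proof}
By linearity we may assume $\|a\|_{W^{1,\infty}}\le1$. Put $S=\|u\|_\infty+h^{s-1}\|u^{(s)}\|_\infty$. By \eqref{eq:LK}, $h^j\|u^{(j)}\|_\infty\le CS$ for $0\le j\le s$.
\begin{enumerate}
\item \emph{Leading part of the interpolation error.} On a regular cell, subtract from $y$ its Taylor polynomial of degree $p+1$ at $t_k$. The interpolation error of that polynomial is $h^{p+1}\omega(t/h)a(t_k)$. The derivative of order $p+1$ of the remainder is $O(h)$ on $[t_k,t_{k+p}]$. Hence, on the cell,
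\begin{equation}\label{eq:profile}
\eta(t)=h^{p+1}\omega(t/h)a(t_k)+O(h^{p+2}),\qquad\dot\eta(t)=h^p\omega'(t/h)a(t_k)+O(h^{p+1}).
\end{equation}
The other cells have total length $O(h)$, so $\|\eta-h^{p+1}\omega(\cdot/h)a\|_{L^1}\le Ch^{p+2}$. Since $\eta(0)=\eta(T)=0$,
\[
T\ip{\dot\eta}u=-\int_0^T\eta\cdot\dot u\,dt=-h^{p+1}\int_0^T\omega(t/h)\,a\cdot\dot u\,dt+O(h^{p+1}S).
\]

\item \emph{Mean part.} One integration by parts gives $|\bar\omega\int_0^Ta\cdot\dot u\,dt|\le C\|u\|_\infty\le CS$.

\item \emph{Oscillating part.} Let $\omega_1=\omega-\bar\omega$, and let $\omega_{j+1}$ be the periodic antiderivative of $\omega_j$ with mean zero. Put
\[
J_j=h^{j-1}\int_0^T\omega_j(t/h)\,a\cdot u^{(j)}\,dt,\qquad1\le j\le s.
\]
For $j<s$, integration by parts gives
\[
J_j+J_{j+1}=h^j\Big[\omega_{j+1}(t/h)\,a\cdot u^{(j)}\Big]_0^T-h^j\int_0^T\omega_{j+1}(t/h)\,\dot a\cdot u^{(j)}\,dt=O(S).
\]
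Also $|J_s|\le Ch^{s-1}\|u^{(s)}\|_\infty\le CS$. Therefore $|J_1|\le CS$.

\item \emph{Conclusion.} We have shown that $|\ip{\dot\eta}u|\le C(h^{p+1}\|u\|_\infty+h^{s+p}\|u^{(s)}\|_\infty)$. Apply the second inequality of \eqref{eq:LK} with $\lambda=\nu h^{(p+1)/(s+1)}$. For this choice, $h^{p+1}\lambda^{-1/2}=\nu^{-1/2}h^\gamma$ and $h^{p+1}\lambda^s=\nu^sh^{2\gamma}$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Write $u=u_g$ and $\beta=\beta_g$. By \eqref{eq:split}, the excess loss $X(g;z):=\lVM(g;z)-\ell_0(z)$ satisfies
\begin{equation}\label{eq:X}
X(g;z)=\|u\|^2+2\ip{\dot\eta}u+E,\qquad E=2\ip u\beta+\|\beta\|^2+2\ip{\dot\eta}\beta .
\end{equation}
\begin{enumerate}
\item \emph{The remainder.} We claim that
\begin{equation}\label{eq:E}
|E|\le C\big(h^{p+1}\|u\|+h^{p^*}\big),\qquad
p^*=\begin{cases}2p+1,&s=p,\\2p+2,&s>p.\end{cases}
\end{equation}
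Note that $p+1>\alpha$ and $p^*>2\alpha$ in all cases. In view of \eqref{eq:split}, we only need to show that $\ip{\dot\eta}\beta=O(h^{2p+2})$ when $s>p$.

In that case $s\ge2$, so $\beta=-H\eta+O(h^{2p+2})$, where $H(t)=\partial_xg(t,x(t))$ is bounded and Lipschitz. On a regular cell, \eqref{eq:profile} with $y=x$ gives
\[
\int_{t_k}^{t_{k+1}}\dot\eta\cdot H\eta\,dt=h^{2p+2}\,a(t_k)\cdot H(t_k)a(t_k)\int_0^1\omega\omega'\,d\theta+O(h^{2p+3})=O(h^{2p+3}),
\]
because $\omega(0)=\omega(1)=0$. Each of the other $p-1$ cells contributes $O(h^{2p+2})$. Summing over the cells proves \eqref{eq:E}.

\item \emph{The cross term.} We always have $|\ip{\dot\eta}u|=|\ip\eta{\dot u}|\le Ch^{p+1}$, which gives the first bound of the theorem. If $s=p$, then $|\ip{\dot\eta}u|\le Ch^p\|u\|=Ch^\alpha\|u\|$. If $s>p$, Lemma~\ref{lem:cancel} with $\nu=1$ gives $|\ip{\dot\eta}u|\le C(h^\alpha\|u\|+h^{2\alpha})$. Together with \eqref{eq:E}, this gives the second bound.\qedhere
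\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vm}]
Theorem~\ref{thm:order} and Young's inequality give
\[
\tfrac12\ell_f(g;z)-Ch^{2\alpha}\le X(g;z)\le\tfrac32\ell_f(g;z)+Ch^{2\alpha}.
\]
Combine these with $\int X(\hat f;z)\,d\rho\le\int X(g;z)\,d\rho+\varepsilon$, which holds for every $g\in\HH$. The trajectory bound follows from Lemma~\ref{lem:stab}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

We first show, for a scalar model, that a large enough increase of the norm budget lowers the loss by a multiple of $h^{2\alpha}$. Let $\eta_0$ be the interpolation error of $t^{p+1}/(p+1)!$. It equals $h^{p+1}\omega(t/h)$ on regular cells. For scalar $w\in W^{s,\infty}(0,T)$, put
\[
\QQ(w)=\|w\|^2+2\ip{\dot\eta_0}w=\|w+\dot\eta_0\|^2-\|\dot\eta_0\|^2,\qquad
q_h(R)=\inf\big\{\QQ(w):\|w^{(s)}\|_\infty\le R\big\}\le0 .
\]

\begin{lemma}[Value of the norm budget]\label{lem:budget}
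For every $R>0$ there are $R',c_0>0$ such that, for all small $h$, some smooth function $w_h$ satisfies
\[
\|w_h\|_{W^{s,\infty}}\le R',\qquad\|w_h\|\le R'h^\alpha,\qquad\QQ(w_h)\le q_h(R)-c_0h^{2\alpha}.
\]
\end{lemma}

\begin{proof}
In each case $w_h$ is a rescaling of a smooth profile $\psi$ that depends on $R$ but not on $h$. The first two bounds then follow directly from the scaling.
\begin{enumerate}
\item \emph{The case $s=p$.} The set $\mathcal C=\{W\in W^{p,\infty}(0,2):|W^{(p)}|\le R\}$ is the sum of a finite-dimensional space and a compact subset of $L^2(0,2)$, so it is closed in $L^2(0,2)$. Its elements are continuous, whereas $\omega'$ jumps at $1$. Hence $-\omega'$ is at a distance $d_0>0$ from $\mathcal C$.

If $\|w^{(p)}\|_\infty\le R$, then $\theta\mapsto h^{-p}w(t_k+\theta h)$ belongs to $\mathcal C$. The integral of $|w+\dot\eta_0|^2$ over two adjacent regular cells is therefore at least $d_0^2h^{2p+1}$. For small $h$ there are at least $N_t/3$ disjoint such pairs, so $\|w+\dot\eta_0\|^2\ge d_0^2h^{2p}/3$.

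Choose a smooth $1$-periodic $\psi$ with $\int_0^1|\psi+\omega'|^2\le d_0^2/6$, and let $w_h=h^p\psi(t/h)$. Then $\|w_h+\dot\eta_0\|^2\le(d_0^2/6+o(1))h^{2p}$, and we can take $c_0=d_0^2/7$.

\item \emph{Reduction for $s>p$.} Lemma~\ref{lem:cancel} with $\nu=1$ gives $q_h(R)\ge-C(1+R)h^{2\alpha}$. It is thus enough to find profiles for which $\lim_{h\to0}h^{-2\alpha}\QQ(w_h)$ is arbitrarily negative.

\item \emph{The case $s=p+1$.} Let $w_h=h^s\psi(t/h)$, with $\psi$ smooth and $1$-periodic. Since $2\alpha=2p+1$ and $\|w_h\|^2=O(h^{2p+2})$, the limit equals $2\int_0^1\omega'\psi$. This is unbounded below as $\psi$ varies.

\item \emph{The case $s\ge p+2$.} Let $\lambda=h^{(p+1)/(s+1)}$ and $w_h=\lambda^s\psi(t/\lambda)$, with $\psi\in C_c^\infty([0,\infty))$. Then $\lambda^{2s+1}=h^{p+1}\lambda^s=h^{2\alpha}$. For small $h$, the support of $w_h$ meets only regular cells. Using $\ip{\dot\eta_0}{w_h}=-\ip{\eta_0}{\dot w_h}$, we obtain
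\[
Th^{-2\alpha}\QQ(w_h)=\int_0^\infty\psi^2\,d\theta-2\int_0^\infty\omega(\lambda\theta/h)\psi'(\theta)\,d\theta
\ \longrightarrow\ \int_0^\infty\psi^2\,d\theta+2\bar\omega\psi(0),
\]
because $\lambda/h\to\infty$. The limit is unbounded below, since $\bar\omega\ne0$ and $\psi(0)$ can be prescribed freely while $\int\psi^2\le1$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We choose parameters $b,\epsilon,\theta\in(0,1]$ in this order, independently of $h$, and then take $h$ small. Steps 1--4 prove (a).
\begin{enumerate}
\item \emph{The target.} Put $B=be^T$, $A=M-2B$ and $\sigma=(\epsilon h^\alpha)^{1/s}$. We require $3B\le M$ and $2TB\le\delta$. Define
\[
f(t,x)=\Big(\frac{bt^p}{p!}+\chi(x_2)\Big)e_1,\qquad\chi(\xi)=A\sigma^s\cos\Big(\frac\xi\sigma-\frac{s\pi}2\Big).
\]
Then $\chi^{(s)}(\xi)=A\cos(\xi/\sigma)$ and $|\chi|\le M\epsilon h^\alpha$. For small $h$ we have $\|f\|_{W^{s,\infty}}\le B+A+O(\sigma)\le M$ and $T\|f\|_\infty\le\delta$, so $f$ is admissible. Its flow is
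\[
x(t,z)=y(t,z)+t\chi(z_2)e_1,\qquad y(t,z)=z+\frac{bt^{p+1}}{(p+1)!}e_1 .
\]
Interpolation reproduces affine functions of $t$, so $\eta=b\eta_0e_1$ for every $z$.

\item \emph{Saturated fields have a large loss.} Call $g\in\F$ \emph{saturated} if $\|\partial_{x_2}^sg\|_\infty\ge A-B$. All other terms in the norm of such a field are at most $3B$. Along a trajectory only $t$ and $x_1$ vary, and the time derivatives of $x_1$ are bounded by $e^T+1$. The chain rule, justified by mollifying $g$, therefore gives
\[
\|u_g^{(s)}\|_\infty\le Rb,
\]
where $R$ depends only on $s$ and $T$. Apply Lemma~\ref{lem:budget} with this $R$, and fix $b$ so small that also $B+bR'\le M$.

By Theorem~\ref{thm:order}, there is a constant $C_1$ such that $X(g;z)\ge0$ whenever $\|u_g\|\ge C_1h^\alpha$. If instead $\|u_g\|<C_1h^\alpha$, then $E=o(h^{2\alpha})$ by \eqref{eq:E}, and
\[
\|u_g\|^2+2\ip{\dot\eta}{u_g}\ge b^2\QQ(e_1\cdot u_g/b)\ge b^2q_h(R).
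\]
Since $q_h(R)\le0$, in both cases
\begin{equation}\label{eq:sat}
X(g;z)\ge b^2q_h(R)-o(h^{2\alpha}),
\end{equation}
uniformly over $z\in\X_0$ and saturated $g$.

\item \emph{No minimizer is saturated.} The field $g^\circ=b\,(t^p/p!+w_h(t))e_1$ belongs to $\F$. It has $\beta_{g^\circ}=0$ and $u_{g^\circ}=(bw_h-\chi(z_2))e_1$. Since $\ip{\dot\eta_0}1=0$,
\begin{align*}
X(g^\circ;z)&=b^2\QQ(w_h)-2b\chi(z_2)\ip{w_h}1+\chi(z_2)^2\\
&\le b^2q_h(R)-\big(c_0b^2-2bR'M\epsilon-M^2\epsilon^2\big)h^{2\alpha}.
\end{align*}
Fix $\epsilon$ so that the last bracket is at least $c_0b^2/2$. By \eqref{eq:sat}, for small $h$ the field $g^\circ$ has a strictly smaller loss than every saturated field, on every trajectory. So no minimizer of $\LVM_\rho$ is saturated, whatever $\rho$ is.

\item \emph{Unsaturated fields have an inaccurate flow.} Let $g\in\F$ be unsaturated. Fix $\theta$ so that $A\cos\xi\ge A-B/2$ for $0\le\xi\le(s+1)\theta$. Let
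\[
G=\big\{z\in\X_0:\ z_2\le\tfrac12,\ z_2/\sigma\in[0,\theta]+2\pi\mathbb Z\big\}.
\]
This set contains $0$, and its volume is at least $c$ for small $h$. Let $D$ be the $s$-th forward difference in $z_2$ with step $\theta\sigma$. It equals $(\theta\sigma)^s$ times an average of $\partial_{z_2}^s$ over $[z_2,z_2+s\theta\sigma]$. Since $y(t,\cdot)$ is a translation, for $z\in G$ we have
\[
D\chi\ge(\theta\sigma)^s(A-B/2),\qquad\big|D[g(t,y(t,z))]\big|\le(\theta\sigma)^s(A-B).
\]
Moreover $|g(t,x)-g(t,y)|\le M^2t\sigma^s$ for every initial condition. Hence
\[
-e_1\cdot Du_g(t,z)\ge\sigma^s\big(\theta^sB/2-2^sM^2t\big)\ge\sigma^s\theta^sB/4,\qquad0\le t\le t_*,
\]
where $t_*\in(0,T]$ does not depend on $h$. Integrating in time gives $|DU_g(t,z)|\ge ct\sigma^s$ on $[0,t_*]$. By the lower bound of Lemma~\ref{lem:stab},
\[
\sum_{j=0}^s\ell_x(g;z+j\theta\sigma e_2)\ge c\sigma^{2s}=c\epsilon^2h^{2\alpha},\qquad z\in G.
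\]
Integrating over $G$ gives the bound for $\rho_0$. Taking $z=0$ gives it for the uniform measure $\rho_*$ on the points $j\theta\sigma e_2$, $0\le j\le s$. The velocity bounds follow from $\ell_x\le C\ell_f$.

\item \emph{Proof of (b).} Keep the same $b$ and take $\chi=0$, which makes sense for every $n\ge1$. Then $X(g^\circ;z)=b^2\QQ(w_h)\le-c_0b^2h^{2\alpha}$, so every minimizer satisfies
\[
\int X(\hat f;z)\,d\rho\le-c_0b^2h^{2\alpha}.
\]
Here $\alpha=\gamma$ and $s+p>2\alpha$. Thus \eqref{eq:X}, \eqref{eq:E} and Lemma~\ref{lem:cancel} give, for $0<\nu\le1$,
\[
X(\hat f;z)\ge-C\nu^{-1/2}h^\alpha\|u_{\hat f}\|-C\nu^sh^{2\alpha}-o(h^{2\alpha}).
\]
Fix $\nu$ with $C\nu^s\le c_0b^2/2$. Then $\int\|u_{\hat f}\|\,d\rho\ge ch^\alpha$ for small $h$, and Jensen's inequality concludes the proof.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Proposition \ref{prop:sep}}\label{app:sep}

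\begin{proof}
Let $\hat f$ be a minimizer. A superscript $i$ refers to the trajectory starting at $z^{(i)}$.
\begin{enumerate}
\item \emph{Separation.} By Gr\"onwall's lemma, distinct trajectories are at distance at least $2d':=e^{-MT}d$ at each time. If some $\|\eta^i\|_\infty$ exceeds $d'/2$, then $d\le Ch^2$. In that case the claim is trivial, because its left side is at most $C$ and $\kappa\le M$. We may thus assume that the interpolants are at distance at least $d'$ from each other at each time.

\item \emph{A test field.} Let $\sgn v=v/|v|$, with $\sgn0=0$. Define
\[
V^i(t)=\int_0^tr_{\hat f}^i\,d\tau,\qquad\psi^i(t)=\sgn V^i(T)+\int_t^T\sgn V^i\,d\tau .
\]
Integration by parts gives $T\ip{r^i_{\hat f}}{\psi^i}=|V^i(T)|+\|V^i\|_{L^1}$. Put
\[
\phi(t,x)=\sum_{i=1}^N\Big(1-\frac{2|x-\tilde x^i(t)|}{d'}\Big)_+\psi^i(t).
\]
At most one summand is nonzero at each point. Hence $\|\phi\|_{W^{1,\infty}}\le C/d$ and $\phi(t,\tilde x^i(t))=\psi^i(t)$. For a small constant $c$, the field $g=f-c\kappa d\,\phi$ belongs to $\F$, and $r_g^i=r_f^i-c\kappa d\,\psi^i$.

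\item \emph{Optimality condition.} Since $\F$ is convex, $\sum_i\ip{r^i_{\hat f}}{r^i_g-r^i_{\hat f}}\ge0$. Therefore
\[
\frac{c\kappa d}N\sum_i\ip{r^i_{\hat f}}{\psi^i}\le\frac1N\sum_i\ip{r^i_{\hat f}}{r^i_f-r^i_{\hat f}}\le\frac1{4N}\sum_i\|r^i_f\|^2\le Ch^2 .
\]
By \eqref{eq:split}, $\|V^i-U^i_{\hat f}\|_\infty\le Ch^2$. The claim now follows from Lemma~\ref{lem:stab} with $q=1$, and from \eqref{eq:gron} at $t=T$.\qedhere
\end{enumerate}
\end{proof}

\section{Proofs of Section \ref{sec:pvm}}\label{app:pvm}

\begin{proof}[Proof of Theorem~\ref{thm:pvm}]
Let $P$ be the orthogonal projection that replaces a function by its mean on each cell, and write $u=u_g$.
\begin{enumerate}
\item \emph{Exact cancellation.} By \eqref{eq:pvm}, $\lP=\|Pr_g\|^2$. Since $\eta$ vanishes at the nodes, $P\dot\eta=0$. So \eqref{eq:split} gives
\begin{equation}\label{eq:Pu}
\Big|\sqrt{\lP(g;z)}-\|Pu\|\Big|\le\|\beta_g\|\le Ch^{p+1}.
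\end{equation}
As $\|Pu\|\le\|u\|$, this proves \eqref{eq:p1}.

\item \emph{Velocity error.} Let $I$ be a union of $s$ consecutive cells. If a polynomial of degree less than $s$ has mean zero on each of them, its antiderivative takes the same value at $s+1$ points, so the polynomial vanishes. The largest modulus of a cell mean is therefore a norm on these polynomials. Subtracting a Taylor polynomial from $u$ and rescaling, we get
\begin{equation}\label{eq:local}
\sup_I|u|\le C\big(\|Pu\|_{L^\infty(I)}+h^s\big).
\end{equation}
Each cell lies in at least one and at most $s$ such sets $I$. Squaring and summing gives $\|u\|^2\le C(\|Pu\|^2+h^{2s})$. With \eqref{eq:Pu}, this proves \eqref{eq:p2}.

\item \emph{Trajectory error.} At the nodes, $U_g(t_k)=\int_0^{t_k}Pu\,dt$. Hence $\|U_g\|_\infty\le T\|Pu\|+h\|u\|_\infty$. Also $h\|Pu\|_\infty\le\|Pu\|_{L^1}\le T\|Pu\|$. So \eqref{eq:local} gives
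\[
\|U_g\|_\infty\le C\big(\|Pu\|+h^{s+1}\big).
\]
Since $s\ge p$, inequality \eqref{eq:p3} follows from \eqref{eq:Pu} and Lemma~\ref{lem:stab} with $q=\infty$.

\item \emph{Minimizers.} By \eqref{eq:p1}, $\LP_\rho[\hat f]\le2\varepsilon'+Ch^{2p+2}$. It remains to integrate \eqref{eq:p2} and \eqref{eq:p3} against $\rho$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nodal}]
Divide $[0,T/2]$ into $2mN_t$ open intervals of length $\lambda=h/(4m)$. At least half of them contain no evaluation time. Fix a nonzero, nonnegative $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_{W^{s,\infty}}\le M$. Let $w$ be a translate of $\lambda^s\psi(t/\lambda)$ on each of these free intervals, and zero elsewhere. The field $g=w(t)e_1$ lies in $\F$ and vanishes at all evaluation times, so it is a minimizer. Its flow satisfies $|\hat x(t,z)-z|=\int_0^tw\ge c\lambda^s$ for $t\ge T/2$.
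\end{proof}

\section{Proofs of Section \ref{sec:gen}}\label{app:gen}

\begin{lemma}[Sampling inequality]\label{lem:sampling}
Under Assumption~\ref{ass:cube}, there is a random variable $\mathcal R_N\ge0$, depending only on $z^{(1)},\dots,z^{(N)}$, such that $\E\,\mathcal R_N\le CN^{-2s/n}$ and
\[
\int|v|^2\,d\rho_0\le C\int|v|^2\,d\rho_N+C\,\mathcal R_N\|v\|_{W^{s,\infty}}^2\qquad\text{for all }v\in W^{s,\infty}(\X_0;\R^n).
\]
\end{lemma}

\begin{proof}
We work with cubes that partition $\X_0$, assigning common faces by a fixed rule.
\begin{enumerate}
\item \emph{Good cubes.} On the unit cube, polynomials of degree less than $s$ satisfy $\sup|\nabla q|\le C\sup|q|$. We can therefore fix an integer $m$ with the following property. If a cube $Q$ is cut into $m^n$ equal subcubes $Q'$, then $\sup_Q|q|\le2\max_{Q'}\inf_{Q'}|q|$ for all such polynomials. Call a dyadic cube $Q$ \emph{good} if each of its subcubes satisfies $\rho_N(Q')\ge\rho_0(Q')/2$, and \emph{bad} otherwise. By Chernoff's bound, $Q$ is bad with probability at most $Ce^{-cN|Q|}$.

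\item \emph{Local estimate.} Let $Q$ be good, with side $l_Q$. Taylor approximation gives
\[
\sup_Q|v|\le2\max_{Q'}\inf_{Q'}|v|+Cl_Q^s\|v\|_{W^{s,\infty}}.
\]
Since $\rho_N(Q')\ge c|Q|$ for each $Q'$, it follows that
\[
\int_Q|v|^2\,d\rho_0\le C\int_Q|v|^2\,d\rho_N+C|Q|\,l_Q^{2s}\|v\|_{W^{s,\infty}}^2 .
\]

\item \emph{Partition.} If $\X_0$ is bad, put $\mathcal R_N=1$. Otherwise start from $\X_0$, and keep splitting any cube whose $2^n$ children are all good. The process stops, because each good cube contains a sample point. Let $\mathcal R_N=\sum_Q|Q|\,l_Q^{2s}$, where the sum runs over the final partition. Summing Step 2 gives the stated inequality. Every final cube has a bad child, so
\[
\E\,\mathcal R_N\le Ce^{-cN}+C\sum_{j\ge0}2^{-2sj}e^{-cN2^{-jn}}\le CN^{-2s/n}.\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We prove the upper bounds first, and then treat the two terms of the lower bounds separately.
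\begin{enumerate}
\item \emph{Upper bounds.} By the standard theory of dependence on initial conditions, the derivatives of $x(t,z)$ in $z$ of orders $1,\dots,s$ are bounded by $C$. So $u_g(t,\cdot)$ and $U_g(t,\cdot)$ have $W^{s,\infty}(\X_0)$ norm at most $C$, for all $t$ and $g\in\F$. Apply Lemma~\ref{lem:sampling} to these functions, integrate in $t$, and use both sides of Lemma~\ref{lem:stab}. This gives, for all $g\in\F$ simultaneously,
\[
\LL_{f,\rho_0}[g]\le C\big(\LL_{f,\rho_N}[g]+\mathcal R_N\big),\qquad
\LL_{x,\rho_0}[g]\le C\big(\LL_{x,\rho_N}[g]+\mathcal R_N\big).
\]
The upper bounds in (a) and (b) now follow from Theorem~\ref{thm:pvm} and Corollary~\ref{cor:vm}, with $\HH=\F$ and $\varepsilon=0$.

\item \emph{Lower bounds in $h$.} For a small constant $c_1$, the fields $f_\pm=\pm c_1h^s\sin(2\pi t/h)e_1$ are admissible. Their flows are
\[
x_\pm(t,z)=z\pm\frac{c_1h^{s+1}}{2\pi}\big(1-\cos(2\pi t/h)\big)e_1 .
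\]
They agree at all nodes, so an estimator returns the same field $\hat f$ for both. By the triangle inequality, the two trajectory risks sum to at least $\frac12\|x_+-x_-\|^2\ge ch^{2s+2}$. Both flows are translations whose images contain $Q_0=[\frac14,\frac34]^n$. So the two velocity risks sum to at least
\[
c\sum_\pm\int_0^T\!\int_{Q_0}|\hat f-f_\pm|^2\,dx\,dt\ge ch^{2s}.
\]

\item \emph{Lower bounds in $N$.} Divide $\X_0$ into cubes $Q_j$ of side $l\asymp N^{-1/n}$ with $\rho_0(Q_j)\le1/(2N)$. Let $\phi_j$ be rescaled copies of one smooth bump with values in $[0,1]$, compactly supported in the interior of $Q_j$ and equal to $1$ on the concentric cube of side $l/2$. For independent uniform signs $\xi_j$, put $f_\xi=c_1l^s\sum_j\xi_j\phi_je_1$. For small $c_1$ these fields are admissible, and $c_1T\le1/16$.

Each $Q_j$ is invariant under the flow. With probability at least $1/2$ it contains no training initial condition. On that event, $\xi_j$ is still a uniform sign conditionally on the observations.

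A point $z$ of the concentric cube of side $l/4$ follows the path $z+c_1\xi_jl^ste_1$. At every time, these points cover the concentric cube of side $l/8$, where $f_\xi=c_1\xi_jl^se_1$. Averaging over $\xi_j$ on the above event shows that $Q_j$ contributes at least $cl^{n+2s}$ to each expected risk. Summing over the $l^{-n}$ cubes gives the lower bound $cN^{-2s/n}$ for both risks.

\item \emph{Conclusion.} Steps 2 and 3 give the lower bounds in (a). Step 3 and Theorem~\ref{thm:sharp}(a), applied to each realization of $\rho_N$, give those in (b).\qedhere
\end{enumerate}
\end{proof}

\end{document}
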